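\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\EQ}{\mathcal{EQ}^{\subseteq}}
\newcommand{\KEQ}{K\text{-}\mathcal{EQ}^{\subseteq}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\tet}{\mathfrak{t}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Sort}{\mathrm{Sort}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Neq}{\mathit{Neq}}
\newcommand{\Init}{\mathit{Init}}

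\title{The Guarded Fragment with Nested Equivalences:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiuk proved that satisfiability for the equality-free Guarded Fragment with nested equivalence relations is \Tower-complete.
With a fixed number $K\ge1$ of such relations it is $(K{+}2)$-\ExpTime-complete, and $(K{+}1)$-\ExpTime-complete if there are no constants or the number of variables is fixed and at least three.
We give a short proof of all these bounds, and of the finite model property with the same bounds on model size.
The lower bounds come from three axiom schemes that run a finite automaton along two equivalence classes.
The upper bounds come from one satisfiability criterion that treats all $K$ relations at once, and whose soundness proof directly produces a finite model.
\end{abstract}

\section{Introduction}\label{sec:intro}

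Data is often grouped at several scales at once.
Two events may fall on the same day, in the same month, or in the same year, and each of these relationships implies the next.
In logic, such a grouping is described by \emph{nested} equivalence relations $E_1\subseteq E_2\subseteq\cdots$.
Most decidable fragments of first-order logic cannot express transitivity, so these relations must be built into the semantics, and one has to determine what this costs.

\paragraph{Previous work.}
Two-variable logic with nested equivalences was investigated in~\cite{BB07,FKM25}.
For the Guarded Fragment the question was settled by Fiuk~\cite{F26}: equality leads to undecidability, and without equality each new relation costs exactly one exponential.

The upper bound of~\cite{F26} has several stages.
After a normal-form reduction, an infinite model construction bounds the number of $E_1$-classes in an $E_2$-class.
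This allows $E_1$ to be axiomatised away, with succinct counters if constants are present, and the step is repeated until one relation remains.
A second infinite model construction justifies an algorithm for that case.
Finite models come from a further reduction, to the Triguarded Fragment~\cite{KR21}.
The lower bound axiomatises the arithmetic of nested counters and then, separately, the computations of Turing machines.

\subsection{Our Contribution}

We give a simpler proof of the main results of~\cite{F26}.
Theorems~\ref{thm:lower}--\ref{thm:main} below are Theorems~3--5 of that paper; only the proofs are new.
The one external result we use is the characterisation of deterministic time by alternating space~\cite{CKS81}.

\begin{definition}\label{def:GF}
Formulas of the \emph{Guarded Fragment} $\GF$~\cite{ABN98} are built from atoms by Boolean connectives and by two kinds of quantification:
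\begin{itemize}
\item $\exists x\,\psi$ and $\forall x\,\psi$, where no variable other than $x$ is free in $\psi$;
\item $\exists\bar x\,(\gamma\wedge\psi)$ and $\forall\bar x\,(\gamma\to\psi)$, where the \emph{guard} $\gamma$ is an atom that contains $\bar x$ and all free variables of $\psi$.
\end{itemize}
Constants are allowed, and other function symbols are not.
\end{definition}

Following~\cite{F26}, $\GF[\KEQ]$ is $\GF$ over structures in which the \emph{distinguished} symbols $E_1,\dots,E_K$ denote equivalence relations with $E_1\subseteq\dots\subseteq E_K$.
The union of these logics is $\GF[\EQ]$, and $\GF^m$ is the restriction to $m$ variables.

\paragraph{Lower bound.}
The arithmetic of a counter and the steps of a Turing machine are both relations between words that a finite automaton can check.
So we only need to show how to run an automaton along two equivalence classes.
This takes three axiom schemes, which are the same at every level.

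\begin{theorem}\label{thm:lower}
Let $K\ge1$. Without equality, satisfiability is \Tower-hard for constant-free $\GF^3[\EQ]$, it is $(K{+}1)$-\ExpTime-hard for constant-free $\GF^3[\KEQ]$, and it is $(K{+}2)$-\ExpTime-hard for $\GF[\KEQ]$.
\end{theorem}

\paragraph{Upper bound.}
We write down one finite set of \emph{addresses}, which carries nested equivalences.
An exchange argument shows that any few elements of a model can be given addresses.
Conversely, a suitably closed set of types of addressed tuples yields a finite model, by one independent random choice for each small set of elements.
The equivalences of this model are read off the addresses, so transitivity never has to be restored.

\begin{theorem}\label{thm:fmp}
Equality-free $\GF[\EQ]$ has the finite model property.
For fixed $K\ge1$, every satisfiable equality-free sentence of $\GF[\KEQ]$ has a model of size $(K{+}2)$-exponential in its length.
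For constant-free sentences, and for sentences with a fixed number of variables, the size is $(K{+}1)$-exponential.
\end{theorem}

The existence of such a closed set of types is tested by deterministic elimination.
This gives the main theorem.

\begin{theorem}\label{thm:main}
Satisfiability for equality-free $\GF[\EQ]$ is \Tower-complete.
For fixed $K\ge1$, satisfiability for equality-free $\GF[\KEQ]$ is $(K{+}2)$-\ExpTime-complete.
It is $(K{+}1)$-\ExpTime-complete for constant-free sentences, and also for sentences with a fixed number $m\ge3$ of variables.
\end{theorem}

We need no normal form, no elimination of distinguished symbols, no limit construction, and no earlier finite model theorem.
All the upper bounds are instances of a single estimate, \eqref{eq:bound} below.
The ideas taken from earlier work are identified in Section~\ref{sec:related}.

\subsection{Overview of Technical Sections}

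\noindent\emph{Section~\ref{sec:prelim}.} Fixes notation.

\noindent\emph{Section~\ref{sec:lower}.} Proves Theorem~\ref{thm:lower}.

\noindent\emph{Section~\ref{sec:upper}.} Proves Theorem~\ref{thm:fmp} and completes the proof of Theorem~\ref{thm:main}.

\noindent\emph{Sections~\ref{sec:related} and~\ref{sec:remarks}.} Discuss the sources of the method and the role of the hypotheses.

\section{Preliminaries}\label{sec:prelim}

From now on all formulas are equality-free.
The length of a formula is its number of symbols.
A structure $\fA$ has domain $A$, and always interprets the distinguished symbols as nested equivalences.
We write $[k]$ for $\{1,\dots,k\}$.

Put $\tet(0,x)=x$ and $\tet(h+1,x)=2^{\tet(h,x)}$.
A quantity is \emph{$h$-exponential} in $n$ if it is at most $\tet(h,p(n))$ for a fixed polynomial $p$, and $h$-\ExpTime{} is deterministic $h$-exponential time.
The class \Tower{} consists of the problems decidable in time $\tet(e(n),1)$ for some elementary function $e$~\cite{Sch16}.
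Hardness refers to elementary reductions for \Tower{}, and to polynomial-time reductions otherwise.

\paragraph{Alternation.}
Let $s(n)>n$ be space-constructible.
By~\cite{CKS81}, every language decidable in deterministic time $2^{O(s(n))}$ is accepted by an alternating Turing machine in space $s(n)$.
As usual, we assume that the machine has one tape, that all its computations halt, and that every non-halting configuration has a first and a second successor, possibly equal.

\paragraph{Regular relations.}
A relation $R$ on pairs of equally long words over $\Sigma$ is \emph{regular} if it is recognised by a nondeterministic finite automaton over $\Sigma\times\Sigma$.
We always assume that such an automaton is given, with one initial state $\iota$ and with transitions written $(q,\alpha,\beta,q')$.
Positions in words are numbered from $0$.
A state $q$ \emph{accepts $(u,v)$ from $i$} if there is an accepting run that starts in $q$ and reads $u$ and $v$ from position $i$ to the end.

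\section{Non-Elementary Lower Bound}\label{sec:lower}

Fix $K\ge1$ and $\ell_0\ge1$, and put $\ell_k=\tet(k,\ell_0)$.
For $k<K$, let $W_k=\{0,1\}^{\ell_k}$.
We read these words as binary numbers, least significant bit first, so that \emph{$W_k$ is the set of positions of a word of length $\ell_{k+1}$}.
Let $\cR_k$ consist of the following four relations on pairs $(u,v)$:
\[
\Min\colon v\in0^*,\qquad \Max\colon v\in1^*,\qquad \Succ\colon v=u+1,\qquad \Neq\colon u\ne v.
\]
All four are regular; for instance, $\Succ$ is $(1,0)^*(0,1)\{(0,0),(1,1)\}^*$.
At the top level, let $W_K=\Sigma^{\ell_K}$ for any non-empty finite alphabet $\Sigma$, and let $\cR_K$ be any finite family of regular relations over $\Sigma$.

For each $k\le K$ and $R\in\cR_k$ we take a binary symbol $R^k$.
A structure $\fA$ is \emph{$k$-faithful} if there is a map $w_k\colon A\to W_k$ such that
\[
\fA\models R^k(a,b)\quad\text{implies}\quad (w_k(a),w_k(b))\in R\qquad\text{for all }R\in\cR_k.
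\]
We will never have to enforce the converse implication.

The \emph{standard structure} has domain $W_0\times\dots\times W_K$.
In it, $aE_kb$ holds iff $a_j=b_j$ for all $j\ge k$, and $R^k(a,b)$ holds iff $(a_k,b_k)\in R$.
A sentence is \emph{standard} if it becomes true in this structure once its remaining, auxiliary symbols are suitably interpreted.
The sentences $\Phi_0,\dots,\Phi_K$ below use disjoint sets of auxiliary symbols, so their conjunction is standard as well.

\subsection{Running Automata on Equivalence Classes}

\begin{lemma}\label{l:step}
For each $k\in[K]$ there is a standard constant-free $\GF^3$-sentence $\Phi_k$ such that every $(k{-}1)$-faithful model of $\Phi_k$ is $k$-faithful.
It is computable in polynomial time from $k$ and the automata for $\cR_k$.
\end{lemma}

\begin{proof}
Every $E_k$-class will spell a word of $W_k$, with $w_{k-1}$ giving the positions of its elements.
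The auxiliary symbols are a unary $P_\alpha$ for each letter $\alpha$, a binary $R_q$ for each $R\in\cR_k$ and each state $q$ of its automaton, and a ternary guard $G$.
For $T\in\{\Min,\Succ\}$, let $\langle T\rangle R_q(x,y)$ abbreviate
\[
\exists z\,\Big(G(x,y,z)\wedge xE_kz\wedge T^{k-1}(x,z)\wedge
\exists x\,\big(G(x,y,z)\wedge yE_kx\wedge T^{k-1}(y,x)\wedge R_q(z,x)\big)\Big).
\]
This says that $x$ and $y$ can both be moved along $T^{k-1}$, inside their own $E_k$-classes, to a pair that satisfies $R_q$.
Let $f_q$ be $\top$ if $q$ is final and $\bot$ otherwise.
The sentence $\Phi_k$ is the conjunction of the following, over all $R\in\cR_k$ and all states $q$:
\begin{align}
&\forall x,y\,\Big(xE_ky\to \Neq^{k-1}(x,y)\vee\bigwedge_{\alpha\ne\beta}\neg\big(P_\alpha(x)\wedge P_\beta(y)\big)\Big),\label{ax:letters}\\
&\forall x,y\,\big(R^k(x,y)\to\langle\Min\rangle R_\iota(x,y)\big),\label{ax:start}\\
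&\forall x,y\,\Big(R_q(x,y)\to\bigvee_{(q,\alpha,\beta,q')}\Big(P_\alpha(x)\wedge P_\beta(y)\wedge{}\notag\\
&\hspace{11em}\big(\langle\Succ\rangle R_{q'}(x,y)\vee(\Max^{k-1}(x,y)\wedge f_{q'})\big)\Big)\Big).\label{ax:run}
\end{align}
The disjunction in~\eqref{ax:run} ranges over the transitions that leave $q$.

To see that $\Phi_k$ is standard, let $G$ be the full relation.
Let $P_\alpha(a)$ hold iff the word $a_k$ has letter $\alpha$ at position $a_{k-1}$.
Let $R_q(a,b)$ hold iff $a_{k-1}=b_{k-1}$ and $q$ accepts $(a_k,b_k)$ from this position.
Two elements of one $E_k$-class with the same position have the same letter, which gives~\eqref{ax:letters}.
The witnesses for~\eqref{ax:start} are obtained by resetting coordinate $k-1$ to $0$, and those for~\eqref{ax:run} by incrementing it.
Neither operation leaves the $E_k$-class.

Now let $\fA\models\Phi_k$ be $(k{-}1)$-faithful, and call $w_{k-1}(a)$ the position of $a$.
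By~\eqref{ax:letters}, for each $E_k$-class and each $i$, at most one $P_\alpha$ holds of elements with position $i$ in that class.
Let the word of the class have this letter $\alpha$ at position $i$, or an arbitrary letter if there is none.
Let $w_k(a)$ be the word of the class of $a$.

We claim that if $R_q(a,b)$ holds and $a,b$ both have position $i$, then $q$ accepts $(w_k(a),w_k(b))$ from $i$.
Use downward induction on $i$.
Axiom~\eqref{ax:run} gives a transition from $q$ to some $q'$ that reads the two letters at position $i$.
Moreover, either $i$ is the last position and $q'$ is final, or $R_{q'}$ holds of two elements with position $i+1$ in the same two classes.
In the first case we are done, and in the second the induction hypothesis applies.

By~\eqref{ax:start} and the claim for $i=0$, $R^k(a,b)$ implies $(w_k(a),w_k(b))\in R$.
\end{proof}

\subsection{The Bottom Level}

\begin{lemma}\label{l:base}
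Let $n\ge1$ and $\ell_0\in\{n,2^n\}$.
In time polynomial in $n$, one can compute a standard $\GF$-sentence $\Phi_0$ all of whose models are $0$-faithful.
For $\ell_0=n$ it is a constant-free $\GF^2$-sentence.
\end{lemma}

\begin{proof}
For $\ell_0=n$, store the bits of $w_0(a)$ in $n$ unary predicates.
Each of the four relations $R\in\cR_0$ is then defined by a quantifier-free formula $\chi_R(x,y)$ of length $O(n^2)$.
Take $\Phi_0=\bigwedge_R\forall x,y\,(R^0(x,y)\to\chi_R(x,y))$.

For $\ell_0=2^n$, take constants $0$ and $1$.
Write $\hat\imath$ for the $n$-tuple of constants that spells $i<2^n$, most significant bit first.
Take a symbol $P_1$ of arity $n+1$, let $P_0$ abbreviate $\neg P_1$, and take symbols $R_q$ of arity $n+2$.
Let $\Phi_0$ be the conjunction of
\begin{align*}
&\forall x,y\,\big(R^0(x,y)\to R_\iota(x,y,0^n)\big),\\
&\forall x,y,\bar z\,\Big(R_q(x,y,\bar z01^j)\to\bigvee_{(q,\alpha,\beta,q')}\big(P_\alpha(x,\bar z01^j)\wedge P_\beta(y,\bar z01^j)\wedge R_{q'}(x,y,\bar z10^j)\big)\Big),\\
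&\forall x,y\,\Big(R_q(x,y,1^n)\to\bigvee_{(q,\alpha,\beta,q')}\big(P_\alpha(x,1^n)\wedge P_\beta(y,1^n)\wedge f_{q'}\big)\Big),
\end{align*}
over all $R\in\cR_0$, all states $q$, and all $0\le j<n$, where $\bar z$ consists of $n-1-j$ variables.

In a model, let $w_0(a)$ have bit $1$ at position $i$ iff $P_1(a,\hat\imath)$ holds.
The binary successor of $\bar z01^j$ is $\bar z10^j$.
So, by downward induction on $i$, $R_q(a,b,\hat\imath)$ implies that $q$ accepts $(w_0(a),w_0(b))$ from $i$.
Hence the model is $0$-faithful.

In the standard structure, let the constants denote two different elements.
Let $P_1(a,\hat\imath)$ hold iff bit $i$ of $a_0$ is $1$, and let $R_q(a,b,\hat\imath)$ hold iff $q$ accepts $(a_0,b_0)$ from $i$.
Make these symbols false on all other tuples.
This satisfies $\Phi_0$.
\end{proof}

\subsection{Complexity Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
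Let $\mathbf M$ be an alternating machine as in Section~\ref{sec:prelim} that uses at most $\ell_K$ cells on an input $\xi$.
Write its configurations as words in $W_K$, where a letter is a tape symbol, paired with the current state at the position of the head.
Let $\cR_K=\{\Init,T_1,T_2\}$.
Here $(u,v)\in\Init$ iff $v$ is the initial configuration on $\xi$, and $(u,v)\in T_i$ iff one of the following holds:
\begin{itemize}
\item $u$ is a configuration with an accepting state, and $v=u$;
\item $u$ is a universal configuration, and $v$ is its $i$-th successor;
\item $u$ is an existential configuration, and $v$ is one of its successors.
\end{itemize}
A step changes at most two adjacent letters, so $T_1$ and $T_2$ are recognised by automata that depend only on $\mathbf M$.
The automaton for $\Init$ has $O(|\xi|+1)$ states.
With a fresh unary symbol $H$, put
\[
\Theta=\bigwedge_{k=0}^K\Phi_k\;\wedge\;\exists x\,\big(\Init^K(x,x)\wedge H(x)\big)\;\wedge\bigwedge_{i=1,2}\forall x\,\Big(H(x)\to\exists y\,\big(T_i^K(x,y)\wedge H(y)\big)\Big).
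\]

If $\mathbf M$ accepts $\xi$, then $\Theta$ holds in an expansion of the standard structure: let $H(a)$ say that $a_K$ is a reachable configuration from which $\mathbf M$ accepts.
Conversely, a model of $\Theta$ is $K$-faithful by Lemmas~\ref{l:step} and~\ref{l:base}.
The set $\{w_K(a): H(a)\text{ holds}\}$ contains the initial configuration, and it contains a $T_1$-successor and a $T_2$-successor of each of its members.
By induction on the height of the computation tree, $\mathbf M$ accepts from every reachable configuration in this set.
So $\mathbf M$ accepts $\xi$.

It remains to choose the parameters.
For fixed $\mathbf M$, the sentence $\Theta$ is computed in time polynomial in $|\xi|+n+K$, with $n$ as in Lemma~\ref{l:base}.
Let $n$ be a suitable polynomial in $|\xi|$.
With $\ell_0=n$, the sentence is in constant-free $\GF^3[\KEQ]$ and simulates alternating space $\tet(K,n)$, which gives $(K{+}1)$-\ExpTime-hardness.
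With $\ell_0=2^n$, it simulates alternating space $\tet(K+1,n)$, which gives $(K{+}2)$-\ExpTime-hardness.
Finally, for a problem decided in time $\tet(e(|\xi|),1)$ with $e$ elementary, take $\ell_0=n=|\xi|+1$ and $K=e(|\xi|)+1$.
This is an elementary reduction to constant-free $\GF^3[\EQ]$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

Fix $K\ge1$ and a sentence $\phi$ of $\GF[\KEQ]$.
Express universal quantifiers by existential ones, and treat each quantifier block $\exists\bar x$ of Definition~\ref{def:GF} as a single operator.
Let $n\ge2$ be the length of $\phi$, and let $m$ be its number of variables, raised to $2$ if it is smaller.
Let $C$ be its set of constants, and put $c=|C|$ and $r=m+c$.

\subsection{Types and Addresses}

\paragraph{Types.}
Let $S$ be a finite set of new symbols, called \emph{names}.
The set $\cl(S)$ consists of all sentences obtained from subformulas of $\phi$ by substituting members of $S\cup C$ for the free variables.
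Its size is at most
\[
L_1=n(c+1)^m\quad\text{if }|S|\le1,\qquad\text{and}\qquad L=n(c+m)^m\quad\text{if }|S|\le m.
\]
A \emph{type over $S$} is a set $\tau\subseteq\cl(S)$ such that:
\begin{itemize}
\item[(T1)] membership in $\tau$ obeys the truth tables of the Boolean connectives;
\item[(T2)] if $\exists\bar x\,\theta(\bar x)\in\cl(S)$ and $\theta(\bar b)\in\tau$ for some $\bar b$ in $S\cup C$, then $\exists\bar x\,\theta(\bar x)\in\tau$.
\end{itemize}
We regard $S$ as part of the type.
For $T\subseteq S$, the \emph{restriction} $\tau|T=\tau\cap\cl(T)$ is a type over $T$.
Given a structure $\fA$ and any map $g\colon S\to A$, not necessarily injective, the members of $\cl(S)$ that are true under $g$ form a type $\tp(g)$.
We extend $g$ to constants by $g(d)=d^{\fA}$.
The \emph{$1$-type} of $a\in A$ is $\tp(*\mapsto a)$, where $*$ is a fixed name.

\paragraph{Sorts.}
Let $\Sort_0$ be the set of types over $\{*\}$, and let $\Sort_{k+1}$ be the set of functions $\Sort_k\to\{0,\dots,r\}$.
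View a structure $\fA$ as a tree.
Its nodes at level $0$ are the singletons, its nodes at level $k\in[K]$ are the $E_k$-classes, and its root is $A$, at level $K+1$.
The children of a node are the nodes one level down that it contains.
The \emph{sort} of a singleton is the $1$-type of its element.
The sort of a node at level $k+1$ maps each $\sigma\in\Sort_k$ to $\min(r,p)$, where $p$ is its number of children of sort $\sigma$, possibly infinite.

\paragraph{Addresses.}
An \emph{address} is a sequence $((\sigma_0,i_0),\dots,(\sigma_K,i_K))$ with $\sigma_k\in\Sort_k$ and $i_k\in[r]$, such that $i_k\le\sigma_{k+1}(\sigma_k)$ for all $k<K$.
Its \emph{colour} is $\sigma_0$.
Let $U$ be the set of addresses; it depends only on $\phi$ and $K$.
For $u,v\in U$, write $uE_kv$ if $u$ and $v$ agree in the entries $k,\dots,K$.
These relations are nested equivalences on $U$.

A \emph{numbering} $\nu$ of $\fA$ does the following for every node and every sort $\sigma$: if the node has $p$ children of sort $\sigma$, it assigns the numbers $1,\dots,\min(r,p)$ to that many of these children, one each.
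An element $a$ is \emph{visible} if all nodes of levels $0,\dots,K$ that contain it have numbers.
The sorts and numbers of these nodes then form an address $\nu(a)$.

\begin{lemma}\label{l:address}
Let $\nu$ be a numbering of $\fA$.
\begin{itemize}
\item[(a)] If $a,b$ are visible, then the colour of $\nu(a)$ is the $1$-type of $a$, and $aE_kb$ iff $\nu(a)E_k\nu(b)$.
\item[(b)] If $a$ is visible and $\nu(a)E_Ku$, then $u=\nu(b)$ for some visible $b$.
\item[(c)] Let $F$ be a set of fewer than $r$ visible elements, and let $a\in A$.
Then some numbering makes $F\cup\{a\}$ visible and leaves the addresses of the elements of $F$ unchanged.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first part holds by definition.
The second holds because a numbered node is determined by its parent, its sort and its number.

(b) Let $u=((\sigma_k,i_k))_{k\le K}$.
The $E_K$-class of $a$ has sort $\sigma_K$ and number $i_K$.
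A node of sort $\sigma_{k+1}$ has a child of sort $\sigma_k$ with number $i_k$, because $i_k\le\sigma_{k+1}(\sigma_k)$.
Descend along such children to a singleton $\{b\}$.

(c) Consider a node below the root that contains $a$ and has no number.
It has $r$ numbered siblings of the same sort.
They are pairwise disjoint, so one of them misses $F$.
Transfer the number of that sibling to the node.
Do this at every level where it is needed.
No node that meets $F$ is affected.
\end{proof}

\subsection{Satisfiability Criterion}

From now on, names are taken from $U\times\mathbb N$, and $\pi(s)\in U$ is the first component of a name $s$.
A \emph{renaming} is a permutation of the names that preserves $\pi$.
A \emph{seed} consists of an address $\pi(d)\in U$ for each constant $d$, and a type $\tau_0$ over $\varnothing$ that contains $\phi$.
Given a seed, a \emph{mosaic} is a type $\tau$ over a set $S$ of at most $m$ names such that:
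\begin{itemize}
\item[(M1)] an atom $sE_ks'\in\cl(S)$, where $s,s'\in S\cup C$, belongs to $\tau$ iff $\pi(s)E_k\pi(s')$;
\item[(M2)] $\tau|\varnothing=\tau_0$, and for each $s\in S$, $\tau|\{s\}$ is the colour of $\pi(s)$ with $s$ in place of $*$.
\end{itemize}
A \emph{demand} is a pair $(\tau,\exists\bar x\,\theta)$, where $\tau$ is a mosaic over $S$, $\exists\bar x\,\theta\in\tau$, and every name of $S$ occurs in $\exists\bar x\,\theta$.
The names of $S$ replace free variables of a subformula, and these differ from $\bar x$.
Hence $|S|+|\bar x|\le m$.

\begin{definition}
A \emph{certificate} is a set $\Omega$ of mosaics for one seed that is closed under renaming and restriction, contains a mosaic over a non-empty set, and satisfies the following.
\begin{itemize}
\item[(C1)] For each demand $(\tau,\exists\bar x\,\theta)$ with $\tau\in\Omega$ over $S$, there are distinct names $\bar b$ outside $S$ and a mosaic $\tau'\in\Omega$ over $S\cup\bar b$ such that $\tau'|S=\tau$ and $\theta(\bar b)\in\tau'$.
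\item[(C2)] If $\Omega$ has a mosaic over $\{s\}$, and $s'$ is a name with $\pi(s)E_K\pi(s')$, then $\Omega$ has a mosaic over $\{s,s'\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:criterion}
Put $N=|U|\cdot2^{L2^m}$.
If $\phi$ is satisfiable, then there is a certificate.
If there is a certificate, then $\phi$ has a model with at most $N^5+c$ elements.
\end{lemma}

We prove the first statement here and the second in Section~\ref{sec:finite}.

\paragraph{Completeness.}
Let $\fA\models\phi$.
Since $c<r$, repeated use of Lemma~\ref{l:address}(c) gives a numbering $\nu_0$ under which the values of all constants are visible, and at least one element is visible.
As the seed, take $\pi(d)=\nu_0(d^{\fA})$ and the set $\tau_0$ of sentences in $\cl(\varnothing)$ that are true in $\fA$.

Call a map $g\colon S\to A$ with $|S|\le m$ \emph{placed} if some numbering $\nu$ makes $g(S\cup C)$ visible and satisfies $\nu(g(s))=\pi(s)$ for all $s\in S\cup C$.
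Let
\[
\Omega=\{\tp(g): g\text{ is placed}\}.
\]
By Lemma~\ref{l:address}(a), these types are mosaics.
The set $\Omega$ is closed under renaming and restriction, and $\nu_0$ provides a mosaic over a singleton.
Condition (C2) follows from Lemma~\ref{l:address}(b).

For (C1), let $(\tp(g),\exists\bar x\,\theta)$ be a demand with $g\colon S\to A$ placed.
Choose witnesses $\bar a$ in $\fA$ for $\exists\bar x\,\theta$ under $g$.
Make them visible one at a time by Lemma~\ref{l:address}(c), preserving the addresses of $g(S\cup C)$ and of the earlier witnesses.
This is possible because at most $c+|S|+|\bar x|-1<r$ elements have to be preserved at each step.
Choose distinct names $\bar b$ outside $S$ that have the resulting addresses of $\bar a$.
The extension of $g$ by $\bar b\mapsto\bar a$ is placed, and its type is the required $\tau'$.
\qed

\subsection{Finite Model Construction}\label{sec:finite}

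\paragraph{Soundness.}
Let $\Omega$ be a certificate.
Let $D$ be the set of names $(u,i)$ with $i<N^4$ such that $\Omega$ has a mosaic over $\{(u,i)\}$.
Then $0<|D|\le N^5$.
By closure under renaming, every address that occurs in $D$ occurs $N^4$ times.

For each $S\subseteq D$ over which $\Omega$ has a mosaic, choose one such mosaic $\tau_S$, uniformly and independently at random.
Call $S$ \emph{good} if $\tau_S$ is defined and $\tau_T=\tau_S|T$ for all $T\subseteq S$.
Subsets of good sets are good.
By (M2) there is only one possible choice for a set of size at most one.
Together with (C2), this gives, for every outcome:
\begin{itemize}
\item[$(\dagger)$] all subsets of $D$ of size at most one are good, and so are all pairs $\{s,s'\}\subseteq D$ with $\pi(s)E_K\pi(s')$.
\end{itemize}

\begin{claim}\label{c:random}
The choices can be made so that, for every good $S$ and every demand $(\tau_S,\exists\bar x\,\theta)$, there is a tuple $\bar b$ in $D$ such that $S\cup\bar b$ is good and $\theta(\bar b)\in\tau_{S\cup\bar b}$.
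\end{claim}

\begin{proof}
Before making the choices, fix a demand $(\tau,\exists\bar x\,\theta)$ with $\tau\in\Omega$ over some $S\subseteq D$.
Take $\bar b$ and $\tau'$ from (C1).
By closure under restriction, the addresses of $\bar b$ occur in $D$.
As $N\ge2^{2^m}\ge4m$, we have $N^4\ge m(N^3+1)$.
So renamings that fix $S$ give $N^3$ pairwise disjoint tuples $\bar b_j$ in $D\setminus S$, with mosaics $\tau'_j\in\Omega$ over $S\cup\bar b_j$ such that $\tau'_j|S=\tau$ and $\theta(\bar b_j)\in\tau'_j$.

Say that $j$ \emph{succeeds} if $\tau_T=\tau'_j|T$ for every $T\subseteq S\cup\bar b_j$ that meets $\bar b_j$.
There are at most $2^m$ such sets $T$.
For each of them, $\tau'_j|T$ is one of at most $2^L$ available choices.
So $j$ succeeds with probability at least $2^{-L2^m}\ge1/N$.
Different $j$ involve disjoint families of sets $T$, so these events are independent.
The probability that no $j$ succeeds is therefore at most $(1-1/N)^{N^3}\le e^{-N^2}$.

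A demand is determined by a sentence of $\cl(D)$ and a type over the names in that sentence.
Hence the number of demands to consider is at most
\[
n(|D|+c)^m\,2^L\le L\,2^L\,|D|^m\le N^{5m+1}\le N^{6m}.
\]
Since $6m\ln N\le\frac32N\ln N<N^2$, we have $N^{6m}e^{-N^2}<1$.
So there is an outcome in which every demand has a successful $j$.

In this outcome, if $S$ is good and $\tau_S=\tau$, then $\tau_T=\tau'_j|T$ also holds for all $T\subseteq S$.
Thus $S\cup\bar b_j$ is good, with chosen mosaic $\tau'_j$.
\end{proof}

Fix such choices.
Define a structure $\fB$ on $D\cup C$, in which names and constants denote themselves, as follows.
\begin{itemize}
\item $sE_ks'$ holds iff $\pi(s)E_k\pi(s')$. These relations are nested equivalences.
\item Any other atom $R(\bar a)$ holds iff the set $S$ of names in $\bar a$ is good and $R(\bar a)\in\tau_S$.
\end{itemize}
By $(\dagger)$ and the inclusions $E_k\subseteq E_K$, \emph{the names in any true atom form a good set}.

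\begin{claim}\label{c:truth}
If $S$ is good and $\psi\in\cl(S)$, then $\fB\models\psi$ iff $\psi\in\tau_S$.
\end{claim}

\begin{proof}
We use induction on $\psi$, for all good $S$ at once.
Passing to a subset of $S$, we may assume that $S$ is exactly the set of names in $\psi$.
Atoms are covered by (M1) and the definition of $\fB$, and Boolean connectives by (T1).

Let $\psi=\exists\bar x\,\theta$.
If $\psi\in\tau_S$, then Claim~\ref{c:random} and the induction hypothesis give $\fB\models\theta(\bar b)$ for some $\bar b$.
Conversely, suppose that $\fB\models\theta(\bar b)$, and let $S'$ consist of $S$ and the names in $\bar b$.
If the quantifier is guarded, then $S'$ is the set of names in the guard, which is a true atom.
Otherwise $|S'|\le1$.
In both cases $S'$ is good.
So $\theta(\bar b)\in\tau_{S'}$ by the induction hypothesis, $\psi\in\tau_{S'}$ by (T2), and $\psi\in\tau_{S'}|S=\tau_S$.
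\end{proof}

The empty set is good and $\phi\in\tau_0=\tau_\varnothing$, so $\fB\models\phi$.
This proves Lemma~\ref{l:criterion}.
\qed

\subsection{Decision Procedure}

Every mosaic is a renaming of a mosaic over a subset of $U\times[m]$, so sets closed under renaming can be stored by means of these representatives.
For each seed, run the following procedure.
\begin{enumerate}
\item Let $\Omega$ be the set of all mosaics.
\item While some $\tau\in\Omega$ lacks in $\Omega$ one of its restrictions, or a mosaic required for it by (C1) or (C2), delete $\tau$ and all its renamings.
\item Accept if a mosaic over a non-empty set remains.
\end{enumerate}
If the procedure accepts, the remaining set is a certificate.
If there is a certificate for this seed, then by induction none of its members is ever deleted, and the procedure accepts.
By Lemma~\ref{l:criterion}, $\phi$ is satisfiable iff the procedure accepts for some seed.

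\begin{proof}[Proof of Theorems~\ref{thm:fmp} and~\ref{thm:main}]
Put $s_k=|\Sort_k|$.
Then $1\le s_0\le2^{L_1}$ and $s_{k+1}=(r+1)^{s_k}\le2^{rs_k}$.
Using $2r\le2^r$, we obtain
\[
2rs_0\le2^{L_1+r}\qquad\text{and}\qquad 2rs_{k+1}\le2^{2rs_k}.
\]
Let $Z=\tet(K+1,L_1+3n^2)$.
Since $r\le2n$, it follows that $2rs_K\le Z$, so $|U|\le Z^{K+1}$, and $U$ can be listed in time $Z^{O(K)}$.
Moreover, $L2^m=n(2r)^m\le2^{3n^2}$.
As $K\ge1$, this gives $2^{L2^m}\le Z$, and hence $N\le Z^{K+2}$.

There are at most $2^L|U|^c$ seeds and at most $2^L(m|U|+1)^m$ representatives of mosaics.
So the total running time is $Z^{O(Kn)}$, and the model of Lemma~\ref{l:criterion} has size $Z^{O(K)}$.
For $h\ge2$ we have $\tet(h,x)^2\le\tet(h,x+1)$.
Therefore both the running time and the model size are at most
\begin{equation}\label{eq:bound}
\tet\big(K+1,\;n(c+1)^m+O(n^2+K)\big).
\end{equation}

Let $K$ be fixed.
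The second argument in~\eqref{eq:bound} is at most exponential in $n$, and it is polynomial in $n$ if $c=0$ or $m$ is fixed.
This gives the $(K{+}2)$-exponential and the $(K{+}1)$-exponential bounds of both theorems.

If $K$ is not fixed, discard the distinguished symbols that do not occur in $\phi$ and renumber the others, keeping one symbol if none occurs.
A model can be expanded again by interpreting each missing symbol as the nearest finer relation, or as the identity if there is none.
So we may assume $K\le n$.
Then~\eqref{eq:bound} is at most $\tet(p(n),1)$ for a polynomial $p$, and the problem is in \Tower.

The matching lower bounds are given by Theorem~\ref{thm:lower}.
Its constant-free three-variable case covers both of the restricted fragments.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Sorts and truncation.}
Our sorts iterate the class-sorts and truncations of~\cite{F26}, which are used there one level at a time.
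Keeping boundedly many siblings of each kind in a tree of bounded height is a known technique.
The set $U$ is a version of the maximal reduced tree of Gajarsk\'y and Hlin\v{e}n\'y~\cite{GH15}.
Instead of pruning the model once and rebuilding it, we allow all numberings, which reduces completeness to the exchange in Lemma~\ref{l:address}(c).

\paragraph{Mosaics and random models.}
Types made of subformulas go back, for $\GF$, to the quasi-models of~\cite{ABN98}, and elimination of types goes back to Pratt~\cite{Pra79}.
Conditions (C1) and (C2) correspond to the conditions on labelled types that~\cite{F26} uses for $K=1$.

Random finite models were introduced for the G\"odel class by Gurevich and Shelah~\cite{GS83}.
Fiuk adapted them to the Guarded and Triguarded Fragments~\cite{F26r}, and Section~\ref{sec:finite} is a variant of his construction.
He has also applied the method to Maslov's class $\overline{\mathrm K}$, and extended his approach to that class with one equivalence relation~\cite{F26k}.
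What we add is the set of addresses underneath the construction.
It lets one random experiment handle all the nested relations and also justify the deterministic algorithm.

\paragraph{Counters.}
Nested counters are due to Stockmeyer~\cite{Sto74}.
Storing them in nested classes, and walking through two classes with three variables, are taken from~\cite{F26}.
Indexing bits by tuples of constants appears in~\cite{RS18,F26}.
The regularity of binary successor and of machine steps is folklore.
The simplification consists in treating all of these by Lemma~\ref{l:step}, and in enforcing only one direction of each definition.

\section{Concluding Remarks}\label{sec:remarks}

\paragraph{Equality.}
The upper bound uses the absence of equality when it gives fresh names to witnesses that may coincide with earlier elements, and when it takes many names with the same address.
The restriction is necessary: with equality, already $\GF^3$ with one equivalence relation is undecidable~\cite{F26}.

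\paragraph{Nesting.}
Nesting makes the classes of a model into a tree, on which Lemma~\ref{l:address} depends.
It is necessary too, since equality-free $\GF^3$ with two unrelated equivalences is undecidable~\cite{F26}.
We have not revisited these two undecidability results.

\end{document}
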